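# Sharp Exploration Conditions and Convergence Rates for Sampled Fictitious Play in Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sampled Fictitious Play (SFP) solves a model-free dynamic program by letting each state best respond to running averages of simulated returns. Epelman, Ghate and Smith proved that it converges almost surely in $T$-period problems with a unique optimal policy, provided that memory is finite and the exploration probabilities satisfy $\alpha_k\ge k^{-1/T}$. We show that the same algorithm is governed by $\Gamma_k=\sum_{j\le k}\alpha_j^{T-1}$. With finite memory, it converges on all problems if and only if $\Gamma_k\to\infty$. For any memory, and without uniqueness, its policy is $\epsilon$-optimal with high probability once $\Gamma_k$ is of order $|S|A^{T-1}/\epsilon^2$, where $|S|$ and $A$ count states and actions. For finite memory this threshold is tight for every schedule, up to logarithms and a factor depending only on $T$. We then remove the exponential dependence on the horizon by changing only the order in which players move. The new rule has no parameters, does not know the state space, and needs $\tilde O(|S|T^2/\epsilon^2)$ iterations for fixed memory. Up to logarithms, no rule that ignores rewards does better.

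## 1 Introduction

In this paper, we determine how much exploration and how much simulation Sampled Fictitious Play (SFP) needs to solve a finite-horizon stochastic dynamic program. The problems are model-free, so states, rewards and transitions become known only through calls to a simulator.

SFP was proposed in [14] as an optimization heuristic. Epelman, Ghate and Smith [9] obtained a globally convergent variant by treating the states of a dynamic program as players with a common objective. An exploratory trajectory selects some players. Each of them simulates one return for every feasible action, and records the action with the best average return so far. Theorem 4.1 of [9] states that, almost surely, the players' histories eventually contain only optimal actions.

That theorem leaves four issues open: (i) it gives no bound on the number of iterations, (ii) its exploration condition is only sufficient, (iii) it is proved for finite memory and a unique optimal policy, and (iv) it does not indicate whether any way of selecting players is efficient. Later convergence theorems for Monte Carlo control [8, 15, 17] are also asymptotic. The closest finite-time bounds either involve a power of the optimality gap that grows with the horizon [10], or discard old returns and require a known state space [3].

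We address all four issues. For the unmodified algorithm, we prove a finite-time bound for every nonincreasing exploration schedule (Theorem 4.1) and a corresponding lower bound (Theorem 5.1). Together they give the exact exploration condition. We then give a selection rule with polynomial complexity (Theorem 4.2), and show that its rate is optimal among rules that ignore rewards (Proposition 5.2).

The main obstacle is that running averages never forget. Returns collected while later players were still making mistakes continue to mislead earlier players. Waiting for these errors to fade, one period at a time, loses a factor of $1/\epsilon$ in each period. Our first idea is to charge each error to the later player who caused it, and to control the effect of averaging by Hardy's inequality. Our second idea is that, if later players move first, each player has already sampled the continuation against which its choice will be judged. Errors then add across periods instead of multiplying.

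The second section fixes notation and the third describes the algorithms. The upper bounds are proved in the fourth section and the lower bounds in the fifth. The sixth compares the results with earlier work and credits the ideas we borrow.

## 2 Problem Formulation

There are $T$ periods with disjoint finite state sets $S_1=\{s_1\},S_2,\dots,S_T$, whose union is $S$. A feasibility oracle returns the set $X(s)$ of actions in state $s$, and $|X(s)|\le A$. Given $s\in S_t$ and $x\in X(s)$, a second oracle returns a reward and a next state, which lies in $S_{t+1}$ if $t<T$ and is terminal if $t=T$. Their joint law, conditional on the past, depends only on $(s,x)$. Only $s_1$ is known at the outset.

Rewards may be random. We assume that they are nonnegative and sum to at most one along every path. Any problem with bounded rewards, including every problem in [9], takes this form after a shift and a rescaling, neither of which affects the algorithms.

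Let $P(v|s,x)$ denote the transition probabilities, and let $q$ be the smallest positive one. We write $P_{s,x}f=\sum_{v\in S}P(v|s,x)f(v)$, which is zero for $s\in S_T$. Let $\mu(s)$ be the largest probability with which any policy reaches $s$. As in [9], all states are reachable, so $\mu(s)>0$. Note that $\mu(s_1)=1$.

A possibly randomized policy $\pi$ has values $V_\pi(s)$ and action values $Q_\pi(s,x)$. The optimal ones are $V^*$ and $Q^*$. Define the *loss* and the *gap* by

$$\ell_\pi(s)=V^*(s)-V_\pi(s),\qquad \Delta(s,x)=V^*(s)-Q^*(s,x).$$

Both lie in $[0,1]$. An action is optimal if its gap is zero, and $x^*$ denotes a fixed optimal action in the state under discussion. Let $\Delta$ be the smallest positive gap, with $\Delta=1$ if there is none. The Bellman equations give

$$Q_\pi(s,x)=Q^*(s,x)-P_{s,x}\ell_\pi,\qquad \ell_\pi(s)=\sum_x\pi(x|s)\big(\Delta(s,x)+P_{s,x}\ell_\pi\big).\tag{1}$$

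## 3 Algorithm Description

States are also called players. Each iteration has a *choose players* phase, which puts some players *in play*, and a *best response* phase.

### 3.1 Preliminaries: the best response phase

This phase is taken unchanged from [9], except that we also allow infinite memory. Fix $L\in\{1,2,\dots,\infty\}$. The *history* of a player lists its last $L$ best responses, or all of them if there are fewer. Let $\pi_k(\cdot|s)$ be the empirical distribution of the history of $s$ at the start of iteration $k$. If the history is empty, this distribution is uniform on $X(s)$. We write $\ell_k=\ell_{\pi_k}$.

Let $k_i=k_i(s)$ be the iteration of the $i$th play of $s$. In this play, for each $x\in X(s)$, the player independently simulates a path that starts with $(s,x)$ and then follows $\pi_{k_i}$. The total reward $G_i(s,x)\in[0,1]$ of this path has conditional mean $Q_{\pi_{k_i}}(s,x)$. The $n$th best response of $s$ maximizes

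$$Z_n(s,x)=\sum_{i\le n}G_i(s,x),$$

with ties going to the lowest index, and is appended to the history.

### 3.2 The trajectory rule

This is the choose players phase of [9]. It uses a nonincreasing sequence $\alpha_k\in[0,1]$. In iteration $k$, one trajectory is simulated from $s_1$. Each state $s$ on it draws its action uniformly from $X(s)$ with probability $\alpha_k$, and from $\pi_k(\cdot|s)$ otherwise. The $T$ states on the trajectory are in play. With the convention $0^0=1$, put

$$\Gamma_k=\sum_{j\le k}\alpha_j^{T-1}.$$

### 3.3 The doubling rule

Our new rule puts one player in play per iteration. A state in $S$ is *discovered* if it is $s_1$ or has been returned by the oracle. A play is *novel* if one of its paths meets a previously undiscovered state. Let $d(s)$ be the number of novel plays of $s$ so far.

**Sampled Fictitious Play with the Doubling Rule**

For rounds $j=0,1,2,\dots$, repeat the following steps.

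1. Call a discovered player $s$ *unfinished* if it has been in play fewer than $2^j(1+d(s))$ times in this round. If there is no such player, start the next round.
2. Among the unfinished players of the latest period that has any, choose the one discovered first.
3. Perform the best response phase for this player, and update $d$ and the set of discovered states.

An iteration simulates at most $AT$ transitions. Since $d(s)$ changes only when $s$ is in play, a finished player stays finished for the rest of the round. Since $\sum_s d(s)<|S|$, round $j$ has between $2^j$ and $2^{j+1}|S|$ iterations.

## 4 Convergence Results

For $\epsilon,\delta\in(0,1)$, define

$$\lambda_n=\ln\frac{8|S|An^2}{\delta},\qquad \eta=\frac{\epsilon}{6\cdot2^T},\qquad \Lambda=\ln\frac{8|S|A}{\delta\eta^4},\qquad \kappa=1+2\ln\frac1\eta .$$

**Theorem 4.1.** *Use the trajectory rule with any nonincreasing schedule and any $L\le\infty$. With probability at least $1-\delta$, for all $s$ and $k$ such that*

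$$\mu(s)\,\Gamma_k\ \ge\ \frac{144\,\kappa\Lambda\,|S|\,(100A)^{T-1}}{\epsilon^2},\tag{2}$$

*we have $\ell_k(s)\le\epsilon$, and $s$ has been in play at least $1/\epsilon$ times before iteration $k$.*

**Theorem 4.2.** *Use the doubling rule with $L<\infty$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, the following holds for all $k$. First,*

$$\ell_k(s_1)\le CT\left(\sqrt{\frac{|S|\lambda_k}{k}}+\frac{L|S|\lambda_k}{k}\right).\tag{3}$$

*Second, the history of every player in $S$ consists of $L$ optimal actions at the start of iteration $k$ whenever*

$$k\ge C|S|\lambda_k\left(\frac{T^2}{\Delta^2}+\frac{TL}{\Delta}+\frac1q\right).\tag{4}$$

Both proofs fix an event on which returns and counts behave typically, and then argue deterministically on that event. Each uses backward induction on a weighted sum of losses. We begin with the probabilistic facts that they share.

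### 4.1 Two concentration lemmas

**Lemma 4.3.** *Under either rule, with probability at least $1-\delta/2$,*

$$\Big|Z_n(s,x)-\sum_{i\le n}Q_{\pi_{k_i}}(s,x)\Big|\le\sqrt{n\lambda_n/2}\tag{5}$$

*for all $s,x,n$ such that $s$ has an $n$th play. On this event, $Z_n(s,x)\ge\max_yZ_n(s,y)-b$ implies*

$$\Delta(s,x)\le\frac bn+\sqrt{\frac{2\lambda_n}{n}}+\frac1n\sum_{i\le n}P_{s,x^*}\ell_{k_i}.\tag{6}$$

*Proof.* The difference in (5) is a martingale in $n$, if we continue it with zero increments after a last play. Each increment lies in a predictable interval of length one. By the Azuma–Hoeffding inequality, each tail at distance $y$ has probability at most $e^{-2y^2/n}$. Thus (5) fails for given $s,x,n$ with probability at most $\delta/(4|S|An^2)$. These bounds sum to less than $\delta/2$.

For (6), apply (5) to $x$ and to $x^*$. Then use $Q_\pi(s,x)\le Q^*(s,x)$ and $Q_\pi(s,x^*)=V^*(s)-P_{s,x^*}\ell_\pi$. $\square$

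**Lemma 4.4.** *Let $Y_j\in[0,1]$ be an adapted sequence, and let $p_j$ be the conditional mean of $Y_j$ given the past. With probability at least $1-e^{-z}$,*

$$\sum_{j\le k}p_j\le2\Big(z+\sum_{j\le k}Y_j\Big)\quad\text{for all }k.$$

*Proof.* On $[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\exp\sum_{j\le k}(p_j/2-Y_j)$ is a nonnegative supermartingale starting at one. By the maximal inequality, it ever exceeds $e^z$ with probability at most $e^{-z}$. $\square$

### 4.2 Analysis of the trajectory rule

For $s\in S_t$, define the weighted indicator

$$Y_k(s)=\alpha_k^{T-t}\,\mathbf 1\{s\text{ is in play in iteration }k\}.$$

On the trajectory of iteration $j$, every feasible action has probability at least $\alpha_j/A$. This has two consequences for $v\in S_t$.

- Given the earlier iterations, $v$ is in play with probability at least $\mu(v)(\alpha_j/A)^{t-1}$.
- Given also the trajectory up to its state $s\in S_{t-1}$, it is in play with probability at least $(\alpha_j/A)\sum_xP(v|s,x)$.

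Apply Lemma 4.4 to $Y_j(v)$ with $z=\Lambda$, once for each of these two filtrations. We obtain, for all $k$,

$$\frac{\mu(v)\Gamma_k}{A^{t-1}}\le2\Big(\Lambda+\sum_{j\le k}Y_j(v)\Big),\tag{7}$$

$$\sum_{j\le k}\sum_{s\in S_{t-1}}Y_j(s)\sum_xP(v|s,x)\le2A\Big(\Lambda+\sum_{j\le k}Y_j(v)\Big)\qquad(t\ge2).\tag{8}$$

Since $2|S|e^{-\Lambda}\le\delta/2$, inequalities (5), (7) and (8) all hold with probability at least $1-\delta$. We work on this event.

Set $\epsilon_{T+1}=0$ and $\epsilon_t=2\epsilon_{t+1}+3\eta$, so that $\epsilon_t\le\epsilon/2$ for every $t$. For $s\in S_t$, define

$$\bar\ell_k(s)=\sup_{j\ge k}\ell_j(s),\qquad f_k(s)=\big(\bar\ell_k(s)-\epsilon_t\big)_+ .$$

Both lie in $[0,1]$ and are nonincreasing in $k$. They depend on the future, which is harmless because the remaining argument is deterministic.

**Lemma 4.5.** *For every $s\in S$,*

$$\sum_kY_k(s)f_k(s)^2\le1+16\kappa\Lambda+50\sum_kY_k(s)\sum_xP_{s,x}(f_k^2).$$

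*Proof.* Let $s\in S_t$. The sequences below are indexed by the plays of $s$ and may be finite. Write $(Mu)_n=n^{-1}\sum_{i\le n}u_i$ for the averaging operator, and put $e_i=\max_xP_{s,x}\bar\ell_{k_i}$. The sequence $e$ is nonincreasing, and hence so is $Me$.

From $\ln n\le\eta^2n+2\ln(1/\eta)$ we get $\lambda_n\le\Lambda+2\eta^2n$. By (6), the gap of the $n$th best response is therefore at most

$$b_n=2\eta+\sqrt{2\Lambda/n}+(Me)_n .$$

The sequence $b$ is nonincreasing. At the start of any iteration $j\ge k_{n+1}$, the player has completed some number $n'\ge n$ of plays. The mean gap in its history is at most the mean of the last $\min(n',L)$ terms of $b_1,\dots,b_{n'}$. Whatever the value of $L$, this is at most $(Mb)_{n'}\le(Mb)_n$. Also $P_{s,x}\ell_j\le e_n$ for all $x$. By (1) and $\sum_{i\le n}i^{-1/2}\le2\sqrt n$,

$$\bar\ell_{k_{n+1}}(s)\le2\eta+\sqrt{8\Lambda/n}+(M^2e)_n+e_n .$$

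Put $g_i=(e_i-\epsilon_{t+1})_+$ and $a_n=\min\{1,(\sqrt{8\Lambda/n}-\eta)_+\}$. Subtracting $\epsilon_t$ and using $f\le1$, we obtain

$$f_{k_{n+1}}(s)\le a_n+(M^2g)_n+g_n.\tag{9}$$

The first term satisfies

$$\sum_na_n^2\le\int_0^{8\Lambda/\eta^2}\min\{1,8\Lambda/y\}\,dy=8\kappa\Lambda .$$

For the other terms we use Hardy's inequality [11], which states that $\sum(Mu)_n^2\le4\sum u_n^2$ for nonnegative $u$. The weights $w_n=Y_{k_n}(s)$ are nonincreasing and at most one. Therefore $\sqrt{w_n}(Mu)_n\le(M(\sqrt w\,u))_n$, and Hardy's inequality also holds with these weights. Applying it twice and using the triangle inequality gives

$$\sum_n w_n\big((M^2g)_n+g_n\big)^2\le25\sum_n w_ng_n^2 .$$

Now square (9), multiply by $w_{n+1}\le w_n$, and sum. The first play contributes at most one, so

$$\sum_nw_nf_{k_n}(s)^2\le1+16\kappa\Lambda+50\sum_nw_ng_n^2 .$$

Finally, $g_n\le\max_xP_{s,x}f_{k_n}$, so Jensen's inequality gives $g_n^2\le\sum_xP_{s,x}(f_{k_n}^2)$. $\square$

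The next lemma charges the last term in Lemma 4.5 to the players of the following period. Define

$$F_t=\sum_{s\in S_t}\Big(\Lambda+\sum_kY_k(s)f_k(s)^2\Big),\qquad F_{T+1}=0 .$$

**Lemma 4.6.** *For every $t\le T$, we have $F_t\le18\kappa\Lambda|S|(100A)^{T-t}$.*

*Proof.* Let $t<T$ and $v\in S_{t+1}$. For each $z\in(0,1)$, the set $\{j:f_j(v)^2>z\}$ is an initial segment of the positive integers, possibly empty or infinite. Apply (8) on this segment and integrate over $z$. This gives

$$\sum_j\sum_{s\in S_t}Y_j(s)\sum_xP(v|s,x)f_j(v)^2\le2A\Big(\Lambda+\sum_jY_j(v)f_j(v)^2\Big).$$

Sum this inequality over $v$, and sum Lemma 4.5 over $s\in S_t$. The result is

$$F_t\le18\kappa\Lambda|S_t|+100A\,F_{t+1}.$$

This also holds for $t=T$, where the last term of Lemma 4.5 vanishes. Backward induction finishes the proof. $\square$

*Proof of Theorem 4.1.* Let $s\in S_t$ and $k$ satisfy (2). Since $f_j(s)$ is nonincreasing and at most one,

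$$f_k(s)^2\Big(\Lambda+\sum_{j\le k}Y_j(s)\Big)\le F_t .$$

By (7) and Lemma 4.6,

$$f_k(s)^2\le\frac{36\kappa\Lambda|S|(100A)^{T-1}}{\mu(s)\Gamma_k}\le\frac{\epsilon^2}4 .$$

Hence $\ell_k(s)\le\epsilon_t+\epsilon/2\le\epsilon$. Moreover, (2) and (7) give $\sum_{j\le k}Y_j(s)\ge71\Lambda/\epsilon^2\ge1+1/\epsilon$, which proves the claim about the number of plays. $\square$

For finite $L$, let $K_1$ be the first iteration from whose start onward every history consists of $L$ optimal actions.

**Corollary 4.7.** *Use the trajectory rule, and suppose that $\sum_k\alpha_k^{T-1}=\infty$. For every $L\le\infty$, almost surely $\ell_k(s)\to0$ for all $s$, and only finitely many best responses are suboptimal. If $L<\infty$, then $K_1<\infty$ almost surely, and with $\epsilon=\Delta/(2L)$,*

$$P[K_1>k]\le\frac{8|S|A}{\eta^4}\exp\left(-\frac{\epsilon^2\,\Gamma_k\min_s\mu(s)}{144\,\kappa\,|S|(100A)^{T-1}}\right).$$

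*Proof.* Since $\epsilon$ and $\delta$ are arbitrary in Theorem 4.1, almost surely all losses tend to zero and every player is in play infinitely often. By (6), again with $\delta$ arbitrary, the gaps of the best responses tend to zero almost surely. They are therefore eventually zero.

Now let $L<\infty$ and $\epsilon=\Delta/(2L)$. A player with at least $1/\epsilon$ plays has a full history. By (1), one suboptimal entry would make its loss at least $\Delta/L>\epsilon$. Hence $P[K_1>k]\le\delta$ whenever (2) holds for all $s$. Solving (2) for $\delta$ gives the bound. $\square$

If $\alpha_k\ge k^{-1/T}$, then $\Gamma_k\ge k^{1/T}$. The corollary thus contains Theorem 4.1 of [9], and shows that $K_1$ has moments of all orders in that setting. For $T\ge2$ it also covers faster decay, such as $\alpha_k=k^{-1/(T-1)}$.

### 4.3 Analysis of the doubling rule

Let $p_i(s)$ be the conditional probability, given the past, that the $i$th play of $s$ is novel. Apply Lemma 4.4 to the novel plays of each player, with $z=\ln(2|S|/\delta)$. With probability at least $1-\delta$, these inequalities and (5) all hold. We work on this event.

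Let $D_j$, $\pi^j$ and $d_j$ be the discovered set, the policy and the counts $d$ at the end of round $j$. Write $\ell^j$ and $Q^j$ for the loss and action values of $\pi^j$. A player $s\in D_j$ is in play exactly

$$m_j(s)=2^j(1+d_j(s))$$

times in round $j$. Let $R_j(s,x)$ be its average return for action $x$ in that round, and let $\bar p_j(s)$ be the average of $p_i(s)$ over the same plays.

Fix $J\ge0$, and consider only rounds $j\le J+1$. They contain fewer than $2^{J+3}|S|$ iterations in total. Let $\lambda$ be the value of $\lambda_n$ at $n=2^{J+3}|S|$, and put

$$\theta_j=\sqrt{\lambda/2^j},\qquad \zeta=T(\theta_J+L\theta_J^2).$$

We will use the elementary bounds

$$\lambda\ge J+2,\qquad\sum_{j\le J+1}2^j\theta_j\le5\cdot2^J\theta_J.\tag{10}$$

Because returns lie in $[0,1]$, every action $x$ in the history of $s$ after $n$ plays satisfies

$$Z_n(s,x)\ge\max_yZ_n(s,y)-L.\tag{11}$$

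**Lemma 4.8.** *Let $s\in D_j$ and $x\in X(s)$. Then*

*(a) $|Q_{\pi_{k_i}}(s,x)-Q^j(s,x)|\le p_i(s)$ for each play $i$ of $s$ in round $j$;*

*(b) $P(S\setminus D_j|s,x)\le\bar p_j(s)\le\min\{1,2\theta_j^2\}\le2\theta_j$;*

*(c) $|R_j(s,x)-Q^j(s,x)|\le4\theta_j$.*

*Proof.* When $s$ is in play, all discovered players of later periods are finished. On these players $\pi_{k_i}$ already equals $\pi^j$. Paths under the two policies can therefore be coupled until they meet an undiscovered state. This proves (a).

States outside $D_j$ are undiscovered throughout round $j$, which gives the first inequality in (b). By Lemma 4.4,

$$m_j(s)\bar p_j(s)\le2(\lambda+d_j(s))\le2\lambda(1+d_j(s))=2\theta_j^2\,m_j(s).$$

This gives the rest of (b).

The numbers $m_j(s)$ at least double from round to round. Hence $s$ has at most $2m_j(s)$ plays by the end of round $j$. Applying (5) at both ends of the round shows that $R_j(s,x)$ is within $2\sqrt{\lambda/m_j(s)}\le2\theta_j$ of the average of the conditional means. Together with (a) and (b), this proves (c). $\square$

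Now define

$$\Psi(s)=\sum_{j\le J+1:\ s\in D_j}2^j\ell^j(s).$$

By Lemma 4.8(b),

$$\sum_{j\le J+1:\ s\in D_j}2^jP_{s,x^*}\ell^j\le P_{s,x^*}\Psi+2\sum_{j\le J+1}2^j\theta_j.\tag{12}$$

**Lemma 4.9.** *For all $s$, we have $\Psi(s)\le50\cdot2^J\zeta$. In particular, $\ell^J(s)\le50\zeta$ and $\ell^{J+1}(s)\le50\zeta$ for $s\in D_J$.*

*Proof.* Fix $s$, discovered in round $j_0\le J+1$, and omit it from the notation where convenient. Let $Z^j$ be its vector of cumulative returns at the end of round $j$, with $Z^{j_0-1}=0$. Extend $Z^j$ and $R_j$ linearly to mixed actions, and put

$$U_j=\max_xZ^j(x)-Z^j(x^*)\ge0 .$$

By (11),

$$m_jR_j(\pi^j)=Z^j(\pi^j)-Z^{j-1}(\pi^j)\ge\max_xZ^j(x)-\max_xZ^{j-1}(x)-L .$$

Equivalently, $m_j(R_j(x^*)-R_j(\pi^j))\le U_{j-1}-U_j+L$.

Multiply this by $\beta_j=2^j/m_j=1/(1+d_j)$, which is nonincreasing and at most one. Since $U_{j_0-1}=0$, summation by parts gives

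$$\sum_{j=j_0}^{J+1}\beta_j(U_{j-1}-U_j)=\sum_{j=j_0}^{J}(\beta_{j+1}-\beta_j)U_j-\beta_{J+1}U_{J+1}\le0 .$$

Consequently,

$$\sum_{j=j_0}^{J+1}2^j\big(R_j(x^*)-R_j(\pi^j)\big)\le L(J+2).$$

By (1), $\ell^j(s)=Q^j(s,x^*)-V_{\pi^j}(s)+P_{s,x^*}\ell^j$. Lemma 4.8(c), (12) and (10) now give

$$\Psi(s)\le P_{s,x^*}\Psi+10\sum_{j\le J+1}2^j\theta_j+L(J+2)\le P_{s,x^*}\Psi+\frac{50\cdot2^J\zeta}{T}.$$

Since $\Psi$ vanishes outside $D_{J+1}$, backward induction over the $T$ periods proves the lemma. $\square$

It remains to control the policy in the middle of a round.

**Lemma 4.10.** *At the start of any iteration $k$ of round $J+1$, every action in the history of a player in $D_J$ has gap at most $126\zeta$. Moreover, $\ell_k(s_1)\le228\zeta$.*

*Proof.* By Lemma 4.8(b), a path started in $D_J$ enters $S\setminus D_J$ with probability at most $2T\theta_J\le2\zeta$, whatever actions it uses.

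Let $s\in D_J$ have completed $n$ plays, so that $n\ge m_J(s)\ge2^J$. By (11), inequality (6) applies with $b=L$ to every action in its history. The first two terms of (6) sum to at most $2\zeta$. We split the third term into two parts.

For rounds $j\le J$ we have $m_j(s)/n\le2^{j-J}$. By Lemma 4.8(a) and (b), followed by (12), (10) and Lemma 4.9, these rounds contribute at most

$$2^{-J}\sum_{j\le J:\ s\in D_j}2^j\big(P_{s,x^*}\ell^j+2\theta_j\big)\le50\zeta+20\theta_J\le70\zeta .$$

For a play $i$ in round $J+1$, the policies $\pi_{k_i}$ and $\pi^{J+1}$ agree on the states of $D_J$ in later periods. By (1) and coupling,

$$P_{s,x^*}\ell_{k_i}\le P_{s,x^*}\ell^{J+1}+2\zeta\le(50\zeta+2\theta_J)+2\zeta\le54\zeta .$$

Adding the three bounds gives $126\zeta$.

For the second claim, let $t$ be the latest period containing an unfinished player of $D_J$, with $t=0$ if there is none. On $D_J$, the policy $\pi_k$ equals $\pi^J$ before period $t$ and equals $\pi^{J+1}$ after period $t$. Unrolling (1) shows that $\ell_k(s_1)$ is at most $2\zeta$ plus the expected sum of the gaps incurred before leaving $D_J$. Periods before $t$ contribute at most $\ell^J(s_1)\le50\zeta$. Period $t$ contributes at most $126\zeta$. Later periods contribute at most $\max_{s\in D_J}\ell^{J+1}(s)\le50\zeta$. $\square$

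*Proof of Theorem 4.2.* In round $0$ we have $k\le2|S|$, so for large $C$ inequality (3) is trivial and (4) fails.

If $k$ lies in round $J+1$, then $2^J\le k<2^{J+3}|S|$. Hence $\lambda\le3\lambda_k$ and $\theta_J^2\le24|S|\lambda_k/k$. Lemma 4.10 now gives (3).

For large $C$, condition (4) implies $2\theta_J^2<q$, $2^J\ge L$ and $126\zeta<\Delta$. By the first inequality and Lemma 4.8(b), no transition leads from $D_J$ to $S\setminus D_J$. Since all states are reachable, $D_J=S$. By the second inequality, all histories are full. By the third and Lemma 4.10, all their entries are optimal. $\square$

## 5 Worst-Case Examples

We give one family of examples for each rule.

### 5.1 Example 1: a chain with tempting exits

**Theorem 5.1.** *Let $T,A\ge2$, $L<\infty$, $0<\epsilon\le1/16$, and let $m\ge2^{16}(T^3+TL+\ln(1/\epsilon))$ be an integer. There is a problem with $m+2T-2$ states on which the trajectory rule, under any schedule, satisfies the following with probability at least $1/2$:*

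$$\ell_k(s_1)>\epsilon\quad\text{for every }k\text{ with }\ \Gamma_k\le2^{-16}\,mA^{T-1}/\epsilon^2 .$$

*The optimal policy is unique. For $\epsilon=1/16$, the rewards can be taken deterministic.*

*Proof.* Put $\gamma=8\epsilon$, $h=\epsilon/T$, and $\rho_t=\frac12+\frac{3\gamma}4+(T-t)h$ for $1\le t\le T$.

The problem has a chain of states $c_1=s_1,c_2,\dots,c_{T-1}$. In $c_t$, each of $A-1$ *exit* actions pays $\rho_t$ and leads to a rewardless chain of single-action states. The remaining action, *continue*, pays nothing and leads to $c_{t+1}$. From $c_{T-1}$ it leads instead to a uniformly chosen one of $m$ final states. In each final state, action 1 pays a Bernoulli reward of mean $\frac12$, and action 2 pays one of mean $\frac12+\gamma$. The unique optimal policy continues and then takes action 2. Its value is $\frac12+\gamma>\rho_1+\epsilon$.

We first show that the final states learn slowly. Let $\phi_n$ be their average probability of taking action 2 after they have had $n$ plays in total. The labels of the states played are independent and uniform, and the returns are independent. We may draw all of them in advance, so that $\phi_n$ is defined for every $n$.

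If both means were $\frac12$, the $i$th best response of a final state would be action 2 with probability at most $\frac12$. The relative entropy of Bernoulli$(\frac12+\gamma)$ with respect to Bernoulli$(\frac12)$ is at most $4\gamma^2$. By Pinsker's inequality, the true probability is at most $\frac12+\gamma\sqrt{2i}$.

Let $n_0=\lfloor m/(128\gamma^2)\rfloor=\lfloor2^{-13}m/\epsilon^2\rfloor$. Conditional on the labels, $\phi_n$ is an average of $m$ independent variables in $[0,1]$. For $n\le n_0$, concavity bounds its conditional mean by $\frac12+\gamma\sqrt{2n/m}\le\frac58$. Hoeffding's inequality and the lower bound on $m$ give

$$P\Big[\max_{n\le n_0}\phi_n>\tfrac34\Big]\le n_0e^{-m/32}\le\tfrac14.\tag{13}$$

We next show that the final states are rarely in play. Let $\sigma$ be the first iteration at whose start their average probability of action 2 exceeds $\frac34$. For $k<\sigma$, backward induction shows that $V_{\pi_k}(c_t)\le\rho_t$, and that continuing from $c_t$ has value at most $\rho_{t+1}=\rho_t-h$. In particular, $\ell_k(s_1)>\epsilon$ for $k<\sigma$.

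By the Azuma–Hoeffding inequality, the probability that the $i$th play of $c_t$ occurs before $\sigma$ and has best response *continue* is at most $e^{-2ih^2}$. After the first $L$ plays, each best response has weight $1/L$ in at most $L$ draws from the history. So the expected number of iterations before $\sigma$ in which $c_t$ is on the trajectory, and either has an empty history or draws *continue* from its history, is at most

$$L+\sum_{i\ge1}e^{-2ih^2}\le L+\frac1{2h^2}.$$

In any other iteration, the trajectory reaches a final state only if all $T-1$ chain players explore and continue. In iteration $k$, this event has probability at most $(\alpha_k/A)^{T-1}$.

Let $N$ count the plays of final states in iterations $k<\sigma$ that lie in the range of the theorem. Then

$$E[N]\le\frac{2^{-16}m}{\epsilon^2}+TL+\frac{T^3}{2\epsilon^2}\le\frac{2^{-15}m}{\epsilon^2}\le\frac{n_0+1}4 .$$

By Markov's inequality and (13), with probability at least $\frac12$ we have both $N\le n_0$ and $\max_{n\le n_0}\phi_n\le\frac34$. On this event $\sigma$ cannot lie in the stated range, since that would force $\phi_N>\frac34$. This proves the main claim.

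When $\epsilon=1/16$, action 2 pays one surely, and we may let action 1 pay $\frac12$ surely. Then $\phi_n\le\frac12+n/(2m)\le\frac34$ for all $n\le n_0$, and the rest of the proof is unchanged. $\square$

If $\Gamma_k$ is bounded, the range in Theorem 5.1 contains every $k$ once $m$ is large. Combining this with Corollary 4.7 gives the exact exploration condition. **For $T\ge2$ and finite $L$, the algorithm of [9] converges almost surely on every $T$-period problem if and only if $\sum_k\alpha_k^{T-1}=\infty$.** Necessity holds even with deterministic rewards and a unique optimal policy.

### 5.2 Example 2: parallel chains with terminal noise

Call a rule *reward-blind* if it selects one player per iteration using only its earlier selections, the states returned by the oracle, the feasible action sets, and independent randomization. The doubling rule is reward-blind.

**Proposition 5.2.** *Let $T\ge3$, $m\ge1$, $|S|=1+m(T-1)$ and $k\ge|S|T^2$. There is a problem with $|S|$ states and $A=2$ such that, for every reward-blind rule and every $L$,*

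$$E[\ell_k(s_1)]\ge\frac{T}{3000}\sqrt{\frac{|S|}k}.$$

*Proof.* The only action in $s_1$ pays nothing and leads uniformly to one of $m$ disjoint chains. In periods $2,\dots,T-1$, actions 1 and 2 both move along the chain, and pay $0$ and $\gamma$ respectively. In period $T$, the only action pays $0$ or $\frac12$ with equal probability. There are $N=m(T-2)$ states with a choice. Take $\gamma=\sqrt{N/(32k)}$. Then $(T-2)\gamma\le\frac12$, so total rewards are at most one.

Transitions are independent of actions and rewards. Condition on all transitions out of $s_1$ and on the randomization of the rule. The order of play is then deterministic. At least $N/2$ of the states with a choice have at most $2k/N=1/(16\gamma^2)$ plays before iteration $k$.

For such a state $s$, after $i\le1/(16\gamma^2)$ plays,

$$Z_i(s,2)-Z_i(s,1)=i\gamma+W+\Xi/4 .$$

Here $\Xi$ is a sum of $2i$ independent uniform signs coming from the last period, and $W$ is the difference between the intermediate rewards on the two sets of paths. The histories of later players do not depend on these paths. Given those histories, the two paths of each play are independent and identically distributed after their first step. Hence $W$ is symmetric and independent of $\Xi$.

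We have $E[\Xi^2]=2i$ and $E[\Xi^4]\le3(2i)^2$. The Paley–Zygmund inequality gives $P[\Xi^2\ge i]\ge\frac1{12}$, so $P[\Xi\le-\sqrt i]\ge\frac1{24}$. Since $i\gamma\le\sqrt i/4$, the $i$th best response is action 1 with probability at least $\frac1{48}$. Thus $E[\pi_k(1|s)]\ge\frac1{48}$, and this also holds if the history is empty.

Finally, $\ell_k(s_1)=(\gamma/m)\sum_s\pi_k(1|s)$, where the sum runs over states with a choice. Its expectation is at least $\gamma(T-2)/96$. The bounds $T-2\ge T/3$ and $N\ge|S|/3$ complete the proof. $\square$

## 6 Discussion and Conclusions

We have replaced the asymptotic theorem of [9] by an exact exploration condition and two-sided finite-time bounds. For fixed $T$, fixed finite $L$ and large state spaces, the following table gives the worst-case number of iterations needed for $\epsilon$-optimality at $s_1$, up to logarithms. The last row also displays the correct dependence on $T$.

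| Choose players phase | Iterations |
|---|---|
| Trajectory rule, $\alpha_k=k^{-1/T}$ as in [9] | $(\lvert S\rvert A^{T-1}/\epsilon^2)^T$ |
| Trajectory rule, constant $\alpha$ | $\lvert S\rvert(A/\alpha)^{T-1}/\epsilon^2$ |
| Doubling rule | $\lvert S\rvert T^2/\epsilon^2$ |

The first row uses $k^{1/T}\le\Gamma_k\le Tk^{1/T}$. In the first two rows, tightness in $\epsilon$ is proved with random rewards.

SFP is a form of Monte Carlo optimistic policy iteration. Tsitsiklis [16] proved convergence under uniform updates. Wang, Yuan, Shao and Ross [17] treated problems in which optimal policies never revisit a state, and Dong, Wang and Ross [8] replaced exploring starts by confidence bonuses. Oliviers and Vinnicombe [15] require uniformity only across the actions of each state. Chen [4] gives a counterexample for nonuniform state-value updates, and reports a convergence theorem of 512 Lab for sample averages with adaptive starts that visit every state infinitely often. Several of these results allow cycles, which ours do not, but they are asymptotic. A parameter-free SFP for deterministic dynamic programs appears in [7].

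The closest finite-time result that we know for running averages concerns the BRUE algorithm of Feldman and Domshlak [10]. BRUE explores uniformly, evaluates greedily, and cycles backward through the periods. Theorem 1 of its arXiv version assumes a unique optimal policy and bounds the error probability by $ce^{-c'k}$. There $c'$ is proportional to the power $2T-2$ of a gap, and contains the factor $q^{2T-1}/((T!)^2A^{2T})$. The authors improve this coefficient by forgetting old returns. Corollary 4.7 keeps all returns, involves only the square of the gap up to a logarithm, and allows vanishing exploration. Theorem 4.2 is polynomial in every parameter.

Chen, Ross and Youssef [3] prove a polynomial bound for a Monte Carlo method on stochastic shortest path problems. That method sweeps a known state space, uses known gaps, and discards its returns after each policy update. Dann et al. [6] give upper and lower bounds for myopic exploration when values are fitted to Bellman targets.

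Several of our ingredients have precedents. Summing errors over iterations and passing them from one period to the next resembles the analysis of Q-learning in [12]. Backward sweeps of rollouts appear in policy search by dynamic programming [1]. Building a set of states from those met in rollouts is used in planning with local simulator access [18]. The telescoping step in Lemma 4.9 is a weighted form of the "be the leader" argument [13]. Example 1 adapts the chain with decreasing exit rewards used in [5] against tree search algorithms.

Three questions remain. First, the constants in Theorems 4.1 and 5.1 differ by a factor exponential in $T$. Second, we have proved necessity of the exploration condition only for finite memory. Third, the doubling rule simulates $\tilde O(|S|AT^3/\epsilon^2)$ transitions. This is a factor $T^2$ above the minimax rate for unrestricted algorithms with a generative model (see [2], after rescaling). Proposition 5.2 shows that reward-blind scheduling cannot reduce the number of iterations by more than logarithmic factors. It would be interesting to know whether a rule that uses the observed rewards can.

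## References

[1] Bagnell, J. A., Kakade, S., Ng, A. Y., and Schneider, J., Policy search by dynamic programming, *Advances in Neural Information Processing Systems*, 16, 2003.

[2] Barua, A., and Khodadadian, S., Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound, arXiv:2611.28628, 2026.

[3] Chen, S.-W., Ross, K., and Youssef, P., Finite-sample analysis of the Monte Carlo Exploring Starts algorithm for reinforcement learning, arXiv:2410.02994, 2024.

[4] Chen, Y., Scalar-stepsize nonuniform Monte Carlo optimistic policy iteration, arXiv:2606.15978, 2026.

[5] Coquelin, P.-A., and Munos, R., Bandit algorithms for tree search, *Conference on Uncertainty in Artificial Intelligence*, 2007.

[6] Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K., Guarantees for epsilon-greedy reinforcement learning with function approximation, *International Conference on Machine Learning*, 2022.

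[7] Dolinskaya, I. S., Epelman, M. A., Şişikoğlu Sir, E., and Smith, R. L., Parameter-free sampled fictitious play for solving deterministic dynamic programming problems, *Journal of Optimization Theory and Applications*, 169, 2016.

[8] Dong, Z., Wang, C., and Ross, K., On the convergence of Monte Carlo UCB for random-length episodic MDPs, arXiv preprint, 2022.

[9] Epelman, M., Ghate, A., and Smith, R. L., Sampled fictitious play for approximate dynamic programming, *Computers & Operations Research*, 38, 2011.

[10] Feldman, Z., and Domshlak, C., Simple regret optimization in online planning for Markov decision processes, arXiv:1206.3382, 2012.

[11] Hardy, G. H., Littlewood, J. E., and Pólya, G., Inequalities, second edition, Cambridge University Press, Cambridge, UK, 1952.

[12] Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I., Is Q-learning provably efficient?, *Advances in Neural Information Processing Systems*, 31, 2018.

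[13] Kalai, A., and Vempala, S., Efficient algorithms for online decision problems, *Journal of Computer and System Sciences*, 71 (3), 291-307, 2005.

[14] Lambert, T. J., Epelman, M. A., and Smith, R. L., A fictitious play approach to large-scale optimization, *Operations Research*, 53 (3), 477-489, 2005.

[15] Oliviers, O., and Vinnicombe, G., Convergence of Monte Carlo optimistic policy iteration: beyond uniform state-action updates, arXiv:2606.10580, 2026.

[16] Tsitsiklis, J. N., On the convergence of optimistic policy iteration, *Journal of Machine Learning Research*, 3, 59-72, 2002.

[17] Wang, C., Yuan, S., Shao, K., and Ross, K., On the convergence of the Monte Carlo Exploring Starts algorithm for reinforcement learning, *International Conference on Learning Representations*, 2022.

[18] Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., and Szepesvári, C., Efficient local planning with linear function approximation, *International Conference on Algorithmic Learning Theory*, 2022.
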